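# Prioritized Sweeping Can Converge at a Horizon-Free Rate from Two-Sided Initial Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A prioritized-sweeping planner controls only the order of its Bellman backups. We show that this order alone can make the convergence rate independent of the discount factor $\gamma$. Consider a Markov decision process with $n\ge3$ states whose actions share a strongly connected transition graph other than a directed cycle. Some order attains such a rate exactly when the initial values are neither all above nor all below the optimal ones.

For irreducible symmetric Markov chains with spectral gap $g$ and holding probabilities at least $1/(2\gamma)$, we give an explicit initialization and a priority function of the Bellman errors that reach accuracy $\epsilon$ in $O\big(\frac ng\log\frac{n}{(1-\gamma)\epsilon}\big)$ backups. The gain requires pure prioritization. If uniformly random backups are interleaved with any fixed positive probability, then on these chains, from almost every start, no priority function is asymptotically more than twice as fast as round-robin backups. We also give a three-state control problem on which the horizon cannot be removed by priorities that see rewards only through Bellman errors.

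**Keywords:** prioritized sweeping, asynchronous dynamic programming, convergence rate, lower bound, Markov decision process.

## 1 Introduction

Prioritized sweeping (PS) was introduced by Moore and Atkeson (1993) to spend Bellman backups where they matter most. In the exact form of its generalization GenPS (Andre, Friedman, & Parr, 1998), the next backup goes to the state with the largest absolute Bellman error. Li and Littman (2008) placed both methods in one abstract algorithm with an arbitrary priority function. They proved that GenPS converges, and that PS does too if its initial priorities are positive. One motivation was to avoid interleaving uniform backups, a safeguard that they suspected of hurting performance. They left open how fast a priority function can be and what the safeguard costs.

The rates we know of for such algorithms deteriorate with the horizon $1/(1-\gamma)$. With $n$ states, round-robin backups contract the error by $\gamma$ every $n$ steps (Bertsekas & Tsitsiklis, 1989). Frommer and Szyld (2023) analyze greedy and randomized orders for linear systems. On a symmetric Markov chain, their optimized bound for both is a factor $1-(1-\gamma)/n$ per backup. For the recent spectral priorities of Pham and Dam (2026), the convergence guarantee is asymptotic.

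It is classical that the horizon can be removed in ergodic problems by *changing the update*, for instance by adding a rank-one correction (MacQueen, 1966; Bertsekas, 1995). The work closest in spirit to ours is that of Avrachenkov, Brown, and Litvak (2022), who compute stationary distributions by scheduling positive and negative residuals so that they cancel. Their residuals sum to zero by construction, a property that discounted backups do not preserve. In switched linear systems, it is also known that state-dependent switching can outperform fixed switching (Jungers & Mason, 2017).

We leave the update untouched and ask what the order can do. Call a rate *horizon-free* if the number of backups per digit of accuracy is bounded independently of $\gamma$. We characterize the initial values that admit such a rate in a broad class of ergodic problems. On sufficiently lazy symmetric chains, a one-line change to GenPS attains it from a suitable start. On the same chains, a strictly optimistic start limits every order to an asymptotic factor of two over round-robin backups. From almost every start, so does a fixed order or any fixed rate of random interleaving. The safeguard can therefore cost a factor proportional to the horizon, however small its rate. We are not aware of an earlier characterization or separation of this kind.

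Section 2 sets up notation and proves the basic lower bound. Section 3 constructs the fast orders and shows how fast any order can be. Section 4 treats fixed and interleaved orders, and Section 5 draws consequences for reinforcement learning. Two appendices contain counterexamples.

## 2 Preliminaries

Let $M=\langle S,A,T,R,\gamma\rangle$ be a finite Markov decision process (MDP) with $n\ge2$ states, rewards in $[0,1]$, and $\gamma\in(0,1)$. Put $V_{\max}=1/(1-\gamma)$. The *Bellman error* of a value function $V$ is

$$E(s;V)=\max_{a}\Big[R(s,a)+\gamma\sum_{s'}T(s'|s,a)V(s')\Big]-V(s),$$

and a *backup* of $s$ adds $E(s;V)$ to $V(s)$. Arithmetic is exact. We write $V^*$ for the optimal value function and $e=V-V^*$ for the *value error*. An unmarked norm is the maximum norm. We call $V$ *two-sided* if $\min_s e(s)\le0\le\max_s e(s)$, and *one-sided* otherwise. For example, $V$ is two-sided if it takes both values $0$ and $V_{\max}$.

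An MDP is *$p$-connected*, for $p>0$, if there is a strongly connected digraph $G$ on $S$, with self-loops allowed, such that $T(s'|s,a)\ge p$ for every edge $(s,s')$ and every action $a$. Examples are irreducible Markov chains, and connected gridworlds in which any action may slip to any neighbor. Let $\tau$ be the supremum, over all policies and pairs of states, of the expected time to reach one state from the other. It is finite in a $p$-connected MDP and depends only on $T$. Put $K=\lceil2\tau\rceil$.

A *symmetric chain* is an MDP with one action and a symmetric transition matrix.

### 2.1 Priority Functions and Backup Counts

The abstract algorithm of Li and Littman (2008) starts from some $V_1$. At step $t$ it backs up a state that maximizes a nonnegative priority $H_t(s)$, producing $V_{t+1}$. Every sequence of states arises from some priority function. We let $N(\epsilon)$ be the length of a shortest sequence of backups that takes $V_1$ to a function with $\|e\|\le\epsilon$.

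Suppose $s$ is backed up in two value functions whose difference is $x$. By the definition of a backup, the new difference at $s$ satisfies

$$\gamma\min_a\sum_{s'}T(s'|s,a)x(s')\ \le\ x^{\rm new}(s)\ \le\ \gamma\max_a\sum_{s'}T(s'|s,a)x(s'). \tag{1}$$

Backups fix $V^*$, so Eqn. 1 applies to both $e$ and $-e$. In particular, a bound $e\le\beta$ or $-e\le\beta$ with $\beta\ge0$ persists, and $\|e\|$ never increases.

For a symmetric chain, put $Q=I-\gamma T$ and $f(x)=x^\top Qx$. Then $f(x)\ge(1-\gamma)\|x\|_2^2$. A backup of $s$ changes $x(s)$ by $r=-(Qx)(s)$, which equals $E(s;V)$ when $x=e$. Expanding the square gives the standard energy identity for relaxation methods (see Frommer & Szyld, 2023):

$$f(x^{\rm new})=f(x)-\big(1+\gamma T(s|s)\big)r^2. \tag{2}$$

### 2.2 Can an Order Beat the Discount Factor?

From a one-sided start, it cannot. Throughout, let

$$\rho=\gamma^{2/n}\ \text{ for symmetric chains},\qquad \rho=\gamma\ \text{ for all other MDPs}.$$

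**Lemma 1.** *Suppose $V-W\ge\eta>0$ in every state. After the same $t$ backups are applied to both functions, they are at distance at least $\eta\rho^t$.*

*Proof.* By Eqn. 1, the difference is at least $\eta\gamma^t$ in every state. This proves the general case.

In a symmetric chain, backups act on the difference by nonnegative matrices. It therefore suffices to treat an initial difference equal to $1$ everywhere. Fix the sequence of states, and let $z(\gamma)$ be the mean of the final difference. This is a polynomial in $\gamma$ whose coefficients are nonnegative and sum to $z(1)=1$. Jensen's inequality gives $z(\gamma)\ge\gamma^{z'(1)}$.

To bound $z'(1)$, take any discount $\gamma<1$ and let $r_1,\dots,r_t$ be the changes made by the backups. They sum to $-n(1-z)$. The energy $f$ starts at $(1-\gamma)n$ and ends at no less than $(1-\gamma)nz^2$. By Cauchy–Schwarz and Eqn. 2,

$$n^2(1-z)^2\le t\sum_i r_i^2\le t(1-\gamma)n(1-z^2).$$

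Since $0\le z\le1$, it follows that $1-z\le2t(1-\gamma)/n$. Letting $\gamma\to1$ yields $z'(1)\le2t/n$. □

Round-robin backups guarantee $\|e_{t+1}\|\le\gamma^{\lfloor t/n\rfloor}\|e_1\|$. Taking $V^*$ as one of the two functions in Lemma 1, we see that on a symmetric chain with a one-sided start, no order gains more than an asymptotic factor of two over them. Two-sided starts behave differently.

**Example 1.** *Take two states with all transition probabilities $1/2$, and write $e=(x,y)$. A backup replaces one error by $\gamma(x+y)/2$. Since $E(1;V)^2-E(2;V)^2=(1-\gamma)(x^2-y^2)$, GenPS picks an error of largest magnitude. Suppose $x\ge-y\ge0$ and it picks $x$. The new $x$ is nonnegative, and $x-y$ shrinks by at least half. Thus, from any two-sided start, GenPS performs bisection and $\|e_{t+1}\|\le2^{1-t}\|e_1\|$ for every $\gamma$. In contrast, if $x>-y$, a single backup of the other state makes both errors positive, and Lemma 1 applies from then on.*

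## 3 Horizon-Free Convergence of Prioritized-Sweeping Algorithms

We first extend Example 1 to general MDPs, using orders that may depend on $V^*$. We then give a priority function for symmetric chains that uses only Bellman errors.

### 3.1 A General Characterization

Li and Littman (2008) analyze starved states by treating them as absorbing. We use a quantitative form of their idea, and starve states deliberately. A *sweep* of a set backs up each of its members once.

**Lemma 2.** *In a $p$-connected MDP, suppose $e\le\beta$ everywhere and $e\le\theta$ on a nonempty set $B$, where $0\le\theta\le\beta$. After $K$ sweeps of $S\setminus B$, we have $e\le(\theta+\beta)/2$ everywhere. The same holds with $-e$ in place of $e$.*

*Proof.* Let $P_j(s)$ be the largest probability, over policies, that a trajectory from $s$ avoids $B$ at times $0,\dots,j$. It vanishes on $B$ and is nonincreasing in $j$. Outside $B$, it satisfies $P_0=1$ and

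$$P_{j+1}(s)=\max_a\sum_{s'}T(s'|s,a)P_j(s').$$

We claim that $e\le\theta+(\beta-\theta)P_j$ after $j$ sweeps. This holds for $j=0$. While it holds for $j$, Eqn. 1 shows that each newly backed-up state satisfies the stronger bound for $j+1$, which proves the claim. Markov's inequality gives $P_K\le1/2$. □

**Theorem 1.** *Let $D=\|e_1\|$ and $0<\epsilon\le D$.*

1. *Suppose $n\ge3$ and the MDP is $p$-connected through a graph $G$ that is not a directed cycle, so that some state has two successors in $G$, possibly including itself. If $V_1$ is two-sided, then*
$$N(\epsilon)=O\Big(\frac{n\tau}{p}\ln\frac{2D}{\epsilon}\Big),$$
*with an absolute constant, for all rewards and all $\gamma$.*

2. *In any MDP, if $V_1$ is one-sided and $\eta=\min_s|e_1(s)|$, then*
$$N(\epsilon)\ge\frac{\ln(\eta/\epsilon)}{\ln(1/\rho)}.$$

The idea of Part 1 is to preserve one error of each sign while moving the two signs to the successors of a branching state. Backing up that state produces an error strictly inside the current range. Starving it then pulls all other errors inward.

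*Proof.* Part 2 follows from Lemma 1. For Part 1, we proceed in rounds. We keep $V$ two-sided and maintain positive numbers $\alpha,\beta$ with $-\alpha\le e\le\beta$. Initially $\alpha=\beta=D$. Call a state *high* if $e(s)>(1-p)\beta$, *low* if $e(s)<-(1-p)\alpha$, and *middle* otherwise. By Eqn. 1:

- a state with a low successor in $G$ is low or middle after its backup;
- a state with a high successor in $G$ is high or middle after its backup.

*Producing a middle state.* We show that at most $n+1$ backups produce a middle state and leave $V$ two-sided. The procedure stops as soon as a middle state exists. Until then every state is high or low, and both kinds occur.

If possible, choose a state $b$ with two distinct successors $x,y$, both different from $b$. Otherwise, $G$ without its self-loops is a cycle through all states, and some state $b$ has a self-loop. In that case let $x=b$, and let $y$ be its successor on the cycle.

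First we make $x$ and $y$ of opposite kinds. Suppose both are high; the case where both are low is symmetric. Take a shortest path $s^0,\dots,s^k$ in $G$ from $\{x,y\}$ to a low state. Only $s^0$ belongs to $\{x,y\}$. Back up $s^{k-1},\dots,s^0$ in this order. Each becomes low unless the procedure stops. Two-sidedness is preserved because $s^k$ and the other member of $\{x,y\}$ are untouched.

If $b\notin\{x,y\}$, now back up $b$. It becomes middle, and $x,y$ retain opposite signs. If $b=x$, first back up the predecessor $b'$ of $b$ on the cycle, which differs from $b$ and $y$ because $n\ge3$. Unless the procedure stops, $b'$ acquires the kind of $b$. Then back up $b$. It becomes middle, and $b',y$ retain opposite signs.

*Shrinking the range.* Let $c$ be a middle state. If $e(c)\ge0$, let $B$ consist of $c$ and a state with nonpositive error. By Lemma 2 with $\theta=(1-p)\beta$, performing $K$ sweeps of $S\setminus B$ lets us replace $\beta$ by $(1-p/2)\beta$. The states in $B$ keep $V$ two-sided. If $e(c)<0$, the symmetric argument replaces $\alpha$ by $(1-p/2)\alpha$. This ends the round, at a total cost of $O(n\tau)$ backups.

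*Finishing.* After at most $2\lceil(2/p)\ln(2D/\epsilon)\rceil$ rounds, one of $\alpha,\beta$ is at most $\epsilon/2$. By two-sidedness, some state has $|e(s)|\le\epsilon/2$. Starve that state and sweep the others $K\lceil\log_2(2D/\epsilon)\rceil$ times. Repeated use of Lemma 2 with $\theta=\epsilon/2$, for both $e$ and $-e$, gives $\|e\|\le\epsilon$. □

Thus, with $T$ as in Part 1 and $e_1$ held fixed as $\gamma\to1$, a horizon-free rate is possible if and only if $V_1$ is two-sided. Appendix B shows that cycles and two-state problems must be excluded.

### 3.2 An Explicit Priority Function for Symmetric Chains

Define *SignPS* by the priority

$$H_t(s)=\max\{\sigma_tE(s;V_t),\,0\},\qquad
\sigma_t=\begin{cases}+1,&\text{if }\sum_sE(s;V_t)\ge0,\\-1,&\text{otherwise.}\end{cases}$$

This is GenPS restricted to states whose Bellman error agrees in sign with the sum of all Bellman errors. It can be implemented with two priority queues and a running sum.

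**Theorem 2.** *Consider an irreducible symmetric chain with $\gamma T(s|s)\ge1/2$ for all $s$. Let $g=1-\lambda_2$, where $\lambda_2$ is the second largest eigenvalue of $T$. If*

$$\Big(\sum_se_1(s)\Big)^2\le2f(e_1), \tag{3}$$

*then SignPS, with any tie-breaking, satisfies*

$$f(e_{t+1})\le\frac32\Big(1-\frac{g}{12n}\Big)^{\lfloor t/2\rfloor}f(e_1).$$

*Let $V_1$ equal $nV_{\max}^{3/2}$ in one state, $-nV_{\max}^{3/2}$ in another, and $0$ elsewhere. Then Eqn. 3 holds in a neighborhood of $V_1$, from which SignPS reaches $\|e\|\le\epsilon\le1$ within $O\big(\frac ng\ln\frac{nV_{\max}}\epsilon\big)$ backups.*

The horizon enters only through the constant component of $e$, and the sum of the Bellman errors reveals that component. SignPS always pushes it toward zero. We show that it then stays too small to dominate the energy, and that the restriction on signs costs only a constant factor in progress.

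*Proof.* Write $E=-Qe$, $f=f(e)$, and $m=\sum_se(s)$. Primes denote quantities one step later. Put

$$u=\max_s\max\{\sigma E(s),0\},\qquad w=\max_s\max\{-\sigma E(s),0\}.$$

If $E=0$, then $e=0$ from that step on. Otherwise $u\ge\|E\|_1/(2n)>0$, because $\sigma\sum_sE(s)\ge0$. Since $\sum_sE(s)=-(1-\gamma)m$, we also have $\sigma m\le0$.

Let $s$ be the chosen state and $h=\gamma T(s|s)\in[1/2,1)$. The backup gives

$$\sigma m'=u-|m|,\qquad f'=f-(1+h)u^2,$$

$$\sigma E'(s)=hu,\qquad \sigma E(j)\le\sigma E'(j)\le\sigma E(j)+u/2\quad(j\ne s). \tag{4}$$

The last bound uses $T(s|j)=T(j|s)\le1/2$. Cauchy–Schwarz in the inner product defined by $Q$ gives, for every state $j$,

$$E(j)^2\le\big(1-\gamma T(j|j)\big)f\le f/2. \tag{5}$$

*Step 1: the inequality $m^2\le2f$ persists.* We must show that

$$(|m|-u)^2+2(1+h)u^2\le2f.$$

The left side is convex in $|m|$, so it suffices to check $|m|=0$ and $|m|=\sqrt{2f}$. The two requirements are $(3+2h)u^2\le2f$ and $(3+2h)^2u^2\le8f$. Since $u^2\le(1-h)f$ by Eqn. 5, they follow from

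$$(3+2h)(1-h)\le2,\qquad(3+2h)^2(1-h)\le8.$$

Both are equalities at $h=1/2$, and both left sides decrease on $[1/2,1]$.

*Step 2: a potential decreases.* Let $\Phi=f+|m|w/2$. By Step 1 and Eqn. 5, $f\le\Phi\le3f/2$. There are two cases.

If $u\le|m|$, then either $m'=0$, or $\sigma'=\sigma$ and Eqn. 4 gives $w'\le w$. Either way,

$$\Phi-\Phi'\ge\tfrac32u^2+\tfrac12uw\ge\tfrac12u\|E\|\ge\frac{\|E\|_1\|E\|}{4n}\ge\frac{\|E\|_2^2}{4n}.$$

If $u>|m|$, then $\sigma'=-\sigma$ and $|m'|\le u$. Eqn. 4 gives $w'\le3u/2$ and $u'\ge w-u/2$. Hence $\Phi-\Phi'\ge\frac32u^2-\frac34u^2=\frac34u^2$.

In both cases a step lowers $\Phi$ by at least $\frac34u^2$. In the second case, this step and the next therefore lower it by at least

$$\tfrac34(u^2+u'^2)\ge\tfrac35\max\{u,w\}^2\ge\frac{\|E\|_2^2}{4n},$$

where we used $w^2\le(u'+u/2)^2\le\frac54(u^2+u'^2)$. So any two consecutive steps lower $\Phi$ by at least $\|E\|_2^2/(4n)$, with $E$ evaluated before the first.

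*Step 3: the decrease is proportional to $\Phi$.* Write $e=(m/n)\mathbf 1+e^\perp$. Since $\gamma\ge1/2$ and $n\ge2$, Step 1 gives

$$f(e^\perp)=f-(1-\gamma)m^2/n\ge f/2.$$

The diagonal entries of $T$ are at least $1/2$, so its eigenvalues are nonnegative. The eigenvalues of $Q$ on the orthogonal complement of $\mathbf 1$ are thus at least $g$, and

$$\|E\|_2^2\ge\|Qe^\perp\|_2^2\ge gf(e^\perp)\ge g\Phi/3.$$

Hence $\Phi$ contracts by $1-g/(12n)$ every two steps, which proves the rate.

Finally, the stated $V_1$ sums to zero, so $|m|\le nV_{\max}$. One of its errors is at most $-nV_{\max}^{3/2}$, so $f(e_1)\ge n^2V_{\max}^2$. Thus Eqn. 3 holds strictly, and also holds nearby. The backup count follows from $(1-\gamma)\|e\|^2\le f(e)\le n\|e\|^2$. □

### 3.3 The Fastest Possible Convergence

Call two distinct states *adjacent* if some action can lead from one to the other. The next theorem bounds how far any priority function can go in a lazy, sparse MDP, and gives a class of control problems where the bound is attained.

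**Theorem 3.** *Suppose $T(s|s,a)\ge1/2$ for all $s$ and $a$.*

1. *Suppose $\gamma\ge1/2$ and each state is adjacent to at most $d$ others. Draw $V_1$ uniformly from any cube of side $D>8\epsilon$. With probability at least $1-2^{-n}$,*
$$N(\epsilon)>\frac{n\ln\big(D/(8\epsilon)\big)}{\ln\big(12(d+1)\big)}.$$

2. *Suppose $S$ is partitioned into $S_+$ and $S_-$, and every action at every state moves to the other part with probability at least $p>0$. If $e_1\ge0$ on $S_+$ and $e_1\le0$ on $S_-$, then the priority $H_t(s)=|e_t(s)|$ reaches accuracy $\epsilon\le\|e_1\|$ within $n\lceil p^{-1}\ln(\|e_1\|/\epsilon)\rceil$ backups.*

Part 1 compares the number of available orders with the volume of initial values that each can serve. This is the reasoning behind data-rate theorems in control (Nair & Evans, 2004). To count orders, we use the normal form of Cartier and Foata (1969).

*Proof.* For Part 1, note that backups of distinct, nonadjacent states commute. In a sequence of $t$ backups, give each backup a level one greater than the largest level of an earlier backup of the same or an adjacent state. If there is none, give it level $1$. Sorting by level does not change the resulting map. The states in one level are distinct and nonadjacent, so the sets of states at each level determine the map.

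Assign each backup above level $1$ a parent: one backup of the same or an adjacent state in the preceding level. List the backups by level, and within a level in a fixed order of states. For each backup, record its children using $d+1$ bits. The first level and this string determine all levels. The string has length $(d+1)t$ and at most $t$ ones. By the standard bound on sums of binomial coefficients, there are at most $2^n(3(d+1))^t$ maps.

A backup of $s$ changes only coordinate $s$. By Eqn. 1, with the other coordinates fixed, the new value increases in the old one with slope at least $\gamma/2\ge1/4$. By Fubini's theorem, taking a preimage under a backup multiplies volume by at most $4$. Since $\|e\|$ never increases,

$$\Pr[N(\epsilon)\le t]\le2^n\big(3(d+1)\big)^t\,4^t\,(2\epsilon/D)^n.$$

This is at most $2^{-n}$ for every integer $t$ up to the stated bound.

For Part 2, suppose the chosen state lies in $S_+$; the other case is symmetric. Its error is $\|e\|$. By Eqn. 1, its new error is at least $\gamma(\|e\|/2-\|e\|/2)=0$ and at most $(1-p)\|e\|$. The sign pattern therefore persists. Starting from any time with $\|e\|=\beta$, each backup removes one state from the set $\{s:|e(s)|>(1-p)\beta\}$ until that set is empty. So $\|e\|$ contracts by $1-p$ every $n$ steps. □

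For example, color a lazy, slippery gridworld like a checkerboard. Draw initial values uniformly from $[V_{\max},2V_{\max}]$ on one color and from $[-V_{\max},0]$ on the other. For fixed slip probability, $\gamma\ge1/2$ and $\epsilon\le V_{\max}/16$, Theorem 3 gives $N(\epsilon)=\Theta(n\ln(V_{\max}/\epsilon))$ with probability at least $1-2^{-n}$. Part 1 also shows that the rate in Theorem 2 is optimal up to a constant when $d$ and $1/g$ are bounded.

## 4 Lower Bounds for Fixed and Interleaved Orders

In the *$q$-interleaved* version of a prioritized-sweeping algorithm, each step independently backs up a uniformly random state with probability $q$, and otherwise follows the priorities. The priorities may depend on the model, on $V^*$, on the target accuracy, and on the entire past.

**Theorem 4.**

1. *Fix any MDP and any infinite sequence of states. For Lebesgue-almost every $V_1$, backing up in that order gives $\|e_{t+1}\|\ge\rho^t/t^2$ for all large $t$.*

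2. *Fix a $p$-connected MDP. For almost every $V_1$ and all $q,\delta\in(0,1]$, there is an $\eta>0$ with the following property. For every priority function, with probability at least $1-\delta$, the $q$-interleaved algorithm satisfies $\|e_{t+1}\|\ge\eta\rho^t$ for all $t\ge0$.*

For Part 2, we show that a sequence of bounded length can always destroy two-sidedness. The random backups eventually spell out such a sequence, and the priority function cannot undo its effect.

*Proof.* Fix a line $\{V+c\mathbf 1:c\in\mathbb R\}$ of initial values. For a fixed order, Lemma 1 shows that the set of $c$ with $\|e_{t+1}\|<\rho^t/t^2$ has diameter at most $2/t^2$. Part 1 follows from the Borel–Cantelli lemma and Fubini's theorem.

By Lemma 1 again, each finite sequence of backups maps at most one point of the line exactly to $V^*$. There are countably many such sequences. So for almost every $V_1$, none of them reaches $V^*$. Fix such a $V_1$.

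Let $\kappa=(\gamma p)^n/2$, choose an integer $k$ with $2^{-k}\le\kappa$, and put $L=(kK+1)(n-1)$. We claim that from any $e\ne0$, some sequence of $L$ backups leaves all errors with a common sign and with magnitude at least $\kappa\|e\|$.

Let $D=\|e\|$. By the symmetry of Eqn. 1, we may assume $e(b)=D$ for some state $b$. Sweep $S\setminus\{b\}$ a total of $kK$ times. Lemma 2, applied $k$ times to $-e$ with $\theta=0$, gives $e\ge-\kappa D$ everywhere, and this bound persists. Now back up the states other than $b$ in order of increasing distance to $b$ in $G$. By induction and Eqn. 1, a state at distance $i$ receives an error of at least

$$\gamma\big[p(\gamma p)^{i-1}D-\kappa D\big]\ge(\gamma p)^iD-\kappa D\ge\kappa D.$$

This proves the claim.

Divide time into blocks of $L$ steps. Conditional on the past, a block follows the required sequence with probability at least $(q/n)^L$. Choose $J$ with $(1-(q/n)^L)^J\le\delta$. Let $\eta$ be $\kappa$ times the smallest value of $\|e\|$ reachable from $V_1$ in at most $JL$ backups. This number is positive and does not depend on the priority function.

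With probability at least $1-\delta$, one of the first $J$ blocks ends with all errors of one sign and of magnitude at least $\eta$. Lemma 1 gives the desired bound at all later times. At earlier times it holds because $\|e\|$ never increases. □

Consider a chain covered by Theorem 2 and almost any start satisfying Eqn. 3. As $\epsilon\to0$, pure SignPS uses at most $(48+o(1))(n/g)\ln(1/\epsilon)$ backups. For any fixed $q>0$, every $q$-interleaved algorithm uses at least

$$\Big(\frac12-o(1)\Big)\frac{n\ln(1/\epsilon)}{\ln(1/\gamma)}$$

backups with probability tending to one. The ratio is $\Omega(gV_{\max})$, with a constant independent of $q$.

This comparison is asymptotic, and $\eta$ may be very small for large $n$ or small $q$. The loss can also come quickly: in Example 1, each uniform backup from a generic two-sided function destroys two-sidedness with probability $1/2$.

## 5 Implications for Model-based Reinforcement Learning

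- Optimistic initial values are common in exploration algorithms. When they are strictly optimistic in every state, Part 2 of Theorem 1 rules out a horizon-free planner based on reordering alone. The same applies to strictly pessimistic values.
- Li and Littman (2008) showed that PS and GenPS can converge without uniform interleaving. Theorems 2 and 4 show that, for other priority functions, removing it can improve the asymptotic rate by an unbounded factor.
- The fast orders in Theorems 1 and 3 consult $V^*$. They measure what ordering can achieve and are not practical planners. SignPS is implementable, but our guarantee covers only evaluation of sufficiently lazy symmetric chains. Appendix A shows that an extension to all the MDPs of Theorem 1 must use reward information beyond Bellman errors.

## A A Counterexample for Priorities Based on Bellman Errors

Call an algorithm *reward-blind* if its initialization, priorities and tie-breaking use only $\gamma$, $T$, its own random bits, and the values and Bellman errors seen so far. GenPS, SignPS and PS are reward-blind when their initial values, and the initial priorities of PS, are chosen without looking at $R$.

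**Theorem 5.** *Let $V_{\max}\ge54$ and $0<\epsilon\le1$. There are two MDPs with three states and four actions, differing only in their rewards, with the following properties. From $V_1=(0,V_{\max},0)$, both have $N(\epsilon)=O(\ln(V_{\max}/\epsilon))$. Yet for every reward-blind algorithm, started there or anywhere else, one of the two requires at least*

$$\frac{\ln\big(V_{\max}/(12\epsilon)\big)}{\ln(1/\gamma)}$$

*backups with probability at least $1/2$.*

*Proof.* Let $S=\{1,2,3\}$. From any state, action $a_i$ has reward $0$, moves to state $i$ with probability $1/2$, and moves to each other state with probability $1/4$. A fourth action has reward $\theta\in\{1/3,2/3\}$ and moves to a uniformly random state. Then $V^*=\theta V_{\max}$ in every state. Theorem 1 applies with $p=1/4$ and $\tau\le4$, giving the upper bound.

Let $\bar V$ be the mean of $V$. A backup assigns the value

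$$\gamma\bar V+\max\Big\{\theta,\ \frac\gamma4\big(\max V-\bar V\big)\Big\}.$$

If $\max V-\min V\ge9$, then $\max V-\bar V\ge3$, so the second term in braces is at least $3\gamma/4\ge2/3$. The Bellman errors then do not depend on $\theta$, and $V$ is not $\epsilon$-accurate.

Fix the random bits. The two runs agree up to and including the first value function whose entries lie in an interval of length less than $9$. If there is no such function, neither run becomes accurate. Otherwise, one of $V_{\max}/3$ and $2V_{\max}/3$ is at distance at least $(V_{\max}/3-9)/2\ge V_{\max}/12$ from this interval. In the corresponding MDP, all errors have one sign and at least that magnitude, so Lemma 1 gives the lower bound.

Every choice of random bits is thus bad for at least one MDP. Hence one of the two is bad with probability at least $1/2$. □

## B Counterexamples for Cycles and Two-State Chains

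On a deterministic directed cycle, a backup replaces an error by $\gamma$ times the error of its successor. Every order therefore has $\|e_{t+1}\|\ge\gamma^t\min_s|e_1(s)|$, whatever the initial signs.

Next, take the symmetric two-state chain with holding probability $1/4$, and let $e_1=(1,-1)$. The first backup produces either $(-\gamma/2,-1)$ or $(1,\gamma/2)$. Both are one-sided, so Lemma 1 gives $\|e_{t+1}\|\ge\gamma^t/2$ for every order. Neither exclusion in Part 1 of Theorem 1 can therefore be dropped.
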